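\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\gap}{gap}

\title{A Lewis weight barrier for hyperbolic programming\\ using relative smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

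\begin{document}
\maketitle

\begin{abstract}
We extend the Lewis weight barrier of Lee and Sidford to every pointed
hyperbolicity cone in $\R^n$ whose defining polynomial, of degree $d\ge n$, is
given by an evaluation oracle. For each fixed $\delta>0$ we obtain a
self-concordant barrier with parameter $O(n^{1+\delta}\log^4 d)$, compared with
$d$ for G\"uler's logarithmic barrier (1997). In real arithmetic, its value,
gradient and Hessian can be computed to accuracy $\zeta$ deterministically, with
$\poly(d)\log(1/\zeta)$ work and $\polylog(d/\zeta)$ depth. The parameter drops
to $O(n\log^4 d)$ if we allow either quasi-polynomial work, or randomization and
$\poly(d/\zeta)$ work. No determinantal representation of the cone is needed.
The main step is a dimension-free relative smoothness inequality for a Gaussian
form of the Lewis weight potential. It yields both the convexity of the barrier
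and the algorithm that evaluates it.
\end{abstract}

\section{Introduction}

A homogeneous polynomial $P$ of degree $d$ on $\R^n$ is \emph{hyperbolic} in
direction $\bar x$ if $P(\bar x)>0$ and $t\mapsto P(t\bar x-z)$ has only real
roots for every $z\in\R^n$. The vectors $z$ for which all roots are positive
form its \emph{hyperbolicity cone} $K$. This cone is open and convex, and $P$ is
hyperbolic in every direction $x\in K$, with the same cone~\cite{Gar59}. Linear
optimization over affine slices of $\overline K$ is called \emph{hyperbolic
programming}~\cite{Gul97,Ren06}. It includes linear programming, where $P$ is a
product of $d$ linear forms, and semidefinite programming, where $P$ is a
$d\times d$ determinant.

An interior point method based on a $\nu$-self-concordant barrier takes about
$\sqrt\nu$ Newton steps per digit of accuracy~\cite{NN94}. The barrier $-\log P$
has $\nu=d$, which can be far larger than the dimension. For linear programming,
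Lee and Sidford~\cite{LS19} used $\ell_p$-Lewis weights to replace $d$ by
$n\polylog d$, and this is one of the main reasons to compute Lewis weights to
high precision. Gribling, Sidford, and Zhang~\cite{GSZ26} compute the Lewis
weights of a matrix with rows $a_1,\dots,a_d$ by minimizing the potential
\begin{equation}\label{eq:Fmat}
\F_{\mathrm{mat}}(M)=-\log\det M+\frac2p\sum_{i\in[d]}(a_i^\top Ma_i)^{p/2}
\end{equation}
over $M\succ0$. The weights are the terms $(a_i^\top Ma_i)^{p/2}$ at the
minimizer.

A general hyperbolic polynomial has no rows on which to put weights. However,
the variable in \eqref{eq:Fmat} is an $n\times n$ matrix, and the sum is a
constant multiple of $\E\sum_i|a_i^\top z|^p$ for $z\sim N(0,M)$. Both have
analogues for any hyperbolic polynomial. For $x\in K$, let $\lambda(z;x)\in\R^d$
list the roots of $t\mapsto P(tx-z)$, and let $\|z\|_{x,r}$ be the $\ell_r$ norm
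of $\lambda(z;x)$. Throughout, $g$ is a standard Gaussian vector in $\R^n$.

\begin{definition}[Lewis basis and Lewis barrier]\label{def:main}
For an even integer $p$, a point $x\in K$ and an invertible
$B\in\R^{n\times n}$, let
\[
\F(x,B):=-\log|\det B|+\frac1p\,\E\|Bg\|_{x,p}^p
\qquad\text{and}\qquad
\psi_p(x):=\inf_B\F(x,B).
\]
A minimizing $B$ is called a \emph{Lewis basis} at $x$.
\end{definition}

If $P(x)=\prod_ia_i^\top x$, then $2\F(x,B)$ is \eqref{eq:Fmat} for $M=BB^\top$
and rows proportional to $a_i/a_i^\top x$. In this case $\psi_p$ is the barrier
of~\cite{LS19}, up to normalization. For general $P$ it is not even clear that
$\psi_p$ is convex. We use it to address the following question:
\begin{center}
\emph{Does every hyperbolicity cone have an efficiently computable barrier\\
whose parameter is governed by the dimension rather than the degree?}
\end{center}
We assume throughout that $K$ is \emph{pointed}, meaning that $\overline K$
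contains no line, and that $2\le n\le d$. Lines can be factored out, and for
$d<n$ the barrier $-\log P$ already has parameter less than $n$.

\subsection{Prior work}

Every pointed convex cone in $\R^n$ has barriers with parameter $O(n)$, for
example the universal and entropic barriers~\cite{NN94,BE19,LY21}. These are
defined by integrals over the cone or its dual. The standard way to estimate
them is log-concave sampling, which is randomized and has cost polynomial in the
inverse accuracy.

For polytopes with $d$ facets, the barrier of Lee and Sidford~\cite{LS19} has
parameter $O(n\log^5d)$. For $d\times d$ linear matrix inequalities, the hybrid
volumetric barrier has parameter $O(\sqrt{nd})$~\cite{NN94,Ans00}. Song and
Zhang~\cite{SZ26} recently gave an efficiently computable matrix version of the
Lee--Sidford barrier with parameter $\widetilde O(n)$. Theirs is the closest
result to ours.

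These constructions use the matrices that describe the feasible set, and such a
description is not available for hyperbolicity cones in general. Some of these
cones have no small spectrahedral representation~\cite{RRSW19}, and a recent
preprint~\cite{OAI26} shows that some have no semidefinite lift of any size. To
our knowledge, the parameter $d$ of G\"uler's barrier $-\log P$~\cite{Gul97} is
the best bound in the literature for a barrier that can be evaluated in
deterministic polynomial time on every hyperbolicity cone. Cutting plane
methods~\cite{Vai96} avoid the dependence on $d$ in their iteration count, but
take $\widetilde O(n)$ sequential steps.

Lewis weights originate in~\cite{Lew78}, and their computation is studied
in~\cite{CP15,LS19,FLPS22,GSZ26,Pad26}. For $p\ge4$, the number of leverage
score computations needed for high precision was reduced from
$\widetilde O(p^3)$~\cite{FLPS22} to $\widetilde O(p^2)$~\cite{GSZ26} and then to
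$\widetilde O(p)$~\cite{Pad26}. We take from~\cite{GSZ26} the idea of comparing
the curvature of \eqref{eq:Fmat} locally with that of $-\log\det$. Maximizing a
determinant under a Gaussian moment constraint is also classical. A Lewis basis
is a $p$-th moment version of the $\ell$-position~\cite{Lew79,FT79} of the norm
$\|\cdot\|_{x,p}$. Our concern is how it varies with $x$ and how to compute it.

\subsection{Our results}

Our first theorem shows that a multiple of $\psi_p$ is a self-concordant barrier.

\begin{theorem}\label{thm:barrier}
There is an absolute constant $C_0$ with the following property. Let
$K\subset\R^n$ be the pointed hyperbolicity cone of a polynomial of degree
$d\ge n$, let $p\ge8$ be even, and let $c_p:=C_0\,p^4d^{14/p}$. Then $c_p\psi_p$
is a logarithmically homogeneous self-concordant barrier for $K$ with parameter
$c_pn$.
\end{theorem}

We find a Lewis basis by a simple iteration. Let
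$\varphi_x(z):=\frac1p\|z\|_{x,p}^p$ and
$\Gamma(B):=B^\top\E[\nabla^2\varphi_x(Bg)]B$. The iteration is
\begin{equation}\label{eq:iter}
\boxed{\;B\leftarrow B\Big(I-\frac1{8p}\big(\Gamma(B)-I\big)\big(\Gamma(B)+I\big)^{-1}\Big)\;}
\end{equation}
and is modeled on the quasi-Newton step of~\cite{FLPS22}.

A \emph{$\zeta$-accurate evaluation} of $\psi$ at $x$ consists of estimates of
$\psi(x)$ to additive error $\zeta$, of $\nabla\psi(x)$ to error $\zeta$ in the
norm given by $\nabla^2\psi(x)^{-1}$, and of $\nabla^2\psi(x)$ to a factor
$1\pm\zeta$ in the semidefinite order. We measure work and depth in exact real
arithmetic. An arithmetic operation, comparison, square root, logarithm or
evaluation of $P$ has unit cost, as does a Gaussian sample in a randomized
algorithm.

\begin{theorem}\label{thm:eval}
In the setting of Theorem~\ref{thm:barrier}, let $x\in K$ and
$\zeta,\xi\in(0,\frac12)$. A $\zeta$-accurate evaluation of $\psi_p$ at $x$ can
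be computed
\begin{enumerate}
\item[(a)] deterministically, with work $d^{O(1)}n^{O(p)}\log(1/\zeta)$ and depth
$\poly(p,\log(d/\zeta))$;
\item[(b)] with probability $1-\xi$, with work $\poly(d,2^p,1/\zeta,1/\xi)$ and
depth $\poly(p,\log(d/(\zeta\xi)))$.
\end{enumerate}
\end{theorem}

Two choices of $p$ give the bounds in the abstract (see Table~\ref{tab}). For
$\delta\in(0,1]$, the choice $p=2\lceil7\log d/(\delta\log n)\rceil$ gives
$d^{14/p}\le n^\delta$ and $n^{O(p)}=d^{O(1/\delta)}$. The choice
$p=2\lceil\log d\rceil+8$ gives parameter $O(n\log^4d)$ and $2^p=\poly(d)$. No
general bound below $n$ is possible, because the orthant requires parameter
$n$~\cite{NN94}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Cones & Parameter & Evaluation & Reference\\ \hline\hline
polyhedral & $O(n\log^5d)$ & uses the rows & \cite{LS19}\\
spectrahedral & $\widetilde O(n)$ & uses the matrices & \cite{SZ26}\\
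hyperbolicity & $d$ & deterministic, $\poly(d)$ & \cite{Gul97}\\ \hline
hyperbolicity & $O(\delta^{-4}n^{1+\delta}\log^4d)$ & deterministic, $d^{O(1/\delta)}$ & this paper\\
hyperbolicity & $O(n\log^4d)$ & deterministic, $n^{O(\log d)}$ & this paper\\
hyperbolicity & $O(n\log^4d)$ & randomized, $\poly(d)$ & this paper\\ \hline
\end{tabular}
\caption{Barriers in dimension $n$ and degree $d\ge n$. Our work bounds are shown
for constant accuracy. For fixed $\delta$, all three have depth $\polylog d$.}
\label{tab}
\end{table}

Path following now gives the corresponding bounds for hyperbolic programs. Here
$n$ is the dimension of the feasible set, and the ambient dimension is arbitrary.

\begin{corollary}\label{cor:ipm}
Let $P$ be a polynomial of degree $d>n$ on $\R^N$, hyperbolic in direction
$\bar x$ with cone $K$, and let $A\in\R^{N\times n}$. Suppose that
$\Y:=\{y\in\R^n:\bar x+Ay\in\overline K\}$ is bounded and that
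$-s\Y\subseteq\Y$, where $s\in(0,1]$. Given $c\in\R^n$, $\eps\in(0,\frac12)$ and
an oracle for $(t,y)\mapsto P(t\bar x+Ay)$, we can find $y\in\Y$ with
\[
c^\top y-\min_{w\in\Y}c^\top w\le\eps\Big(\max_{w\in\Y}c^\top w-\min_{w\in\Y}c^\top w\Big)
\]
in either of the following ways.
\begin{enumerate}
\item[(a)] For fixed $\delta\in(0,1]$, deterministically in
$O(n^{(1+\delta)/2}\log^2d\,\log\frac d{\eps s})$ Newton steps, each with work
$\poly(d)$ and depth $\polylog d$.
\item[(b)] With probability $0.99$, in $T=O(\sqrt n\log^2d\,\log\frac d{\eps s})$
Newton steps, each with work $\poly(dT)$ and depth $\polylog(dT)$.
\end{enumerate}
\end{corollary}

The gains are in barrier parameter, iteration count and depth. We do not claim a
better sequential running time, and we do not analyze bit complexity.

\subsection{Approach}

The potential $\F$ is convex in $B\succ0$, but the term $\varphi_x(Bg)$ is not
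jointly convex in $(x,B)$. Choose coordinates in which $I$ is a Lewis basis at
$x$, and move $x$ in direction $h$ and $B$ in a symmetric direction $X$. For a
polytope with all slacks equal to one, write $z_i=a_i^\top g$, $v_i=a_i^\top Xg$
and $h_i=a_i^\top h$. The second derivative of $\F$ is then
\begin{equation}\label{eq:lp}
\|X\|_F^2+\E\sum_i z_i^{p-2}\Big((p+1)(z_ih_i)^2-2p\,(z_ih_i)v_i+(p-1)v_i^2\Big).
\end{equation}
The quadratic in parentheses is indefinite, but only barely: adding
$v_i^2/(p+1)$ would make it nonnegative. So $\psi_p$ is convex as soon as
\begin{equation}\label{eq:need}
\E\sum_iz_i^{p-2}v_i^2\le\kappa\|X\|_F^2\qquad\text{with }\kappa<p+1 .
\end{equation}
This says that the Gaussian moment is smooth relative to $-\log\det$. For
polytopes it follows from a row-by-row estimate like the one in~\cite{GSZ26}.

There are two obstacles to extending this argument. First, it involves the four
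vectors $x,g,h,Xg$, whereas the Helton--Vinnikov theorem~\cite{HV07} gives
determinantal representations only on three-dimensional subspaces. We apply that
theorem to one direction at a time, and use uniqueness of moments to assemble
the results into a positive semidefinite matrix-valued measure. This measure
takes the place of the rows in \eqref{eq:lp}.

Second, this measure depends on $g$, so \eqref{eq:need} can no longer be proved
row by row. We also cannot afford to lose a factor $\log n$ in $\kappa$. That
would force $p\gtrsim\log n$ and rule out polynomial work in
Theorem~\ref{thm:eval}(a). A theorem of Hein\"avaara~\cite{Hei25} implies that
$\varphi_x$ has nonnegative even derivatives along every line. We show that this
property alone gives \eqref{eq:need} with $\kappa=4$. The proof enlarges the step
of a second difference until the top eigenvalue of the step reaches $1/p$, moves
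that eigendirection into the base point, and repeats. The same inequality is the
descent lemma for \eqref{eq:iter}.

\subsection{Preliminaries: organization and notation}

Section~\ref{sec:smooth} proves the relative smoothness inequality, and
Section~\ref{sec:hyp} treats the derivatives of $-\log P$.
Section~\ref{sec:barrier} proves Theorem~\ref{thm:barrier}.
Section~\ref{sec:alg} proves Theorem~\ref{thm:eval} and Corollary~\ref{cor:ipm}.
Standard estimates are collected in Appendix~\ref{app}.

\paragraph{General notation.}
We write $|u|$ for the Euclidean norm, $\|X\|_{\op}$ and $\|X\|_F$ for the
operator and Frobenius norms, and $\langle X,Y\rangle=\tr X^\top Y$. The letter
$C$ denotes absolute constants. A smooth function $\psi$ on $K$ with
$\nabla^2\psi\succ0$ is a \emph{logarithmically homogeneous self-concordant
barrier with parameter $\nu$} if it tends to infinity at the boundary,
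$|D^3\psi[h,h,h]|\le2(D^2\psi[h,h])^{3/2}$, and $\psi(tx)=\psi(x)-\nu\log t$. Its
restriction to an affine subspace that meets $K$ is a $\nu$-self-concordant
barrier in the usual sense~\cite{NN94}.

\paragraph{Hyperbolic notation.}
We omit $x$ when it is fixed, and write $\|z\|_r$ and $\varphi$. Let
$f=-\log P$. Since $P(x+tz)=P(x)\prod_i(1+t\lambda_i(z;x))$, the symmetric
$k$-linear form
\[
\tau(u_1,\dots,u_k):=\frac{(-1)^k}{(k-1)!}D^kf(x)[u_1,\dots,u_k]
\]
satisfies $\tau(z,\dots,z)=\sum_i\lambda_i(z;x)^k$. An exponent denotes a
repeated argument, as in $\tau(u^2,z^k)$. For even $p$ we have
$\varphi_x(z)=\frac1p\tau(z^p)=\frac1{p!}D^pf(x)[z^p]$. Differentiating $a$ times
in $x$ along $h$ and $b$ times in $z$ along $v$ gives
\begin{equation}\label{eq:deriv}
\partial_h^a\partial_v^b\,\varphi_x(z)=(-1)^a\frac{(p+a-1)!}{(p-b)!}\,\tau(h^a,v^b,z^{p-b}).
\end{equation}

\section{Relative smoothness of Gaussian moments}\label{sec:smooth}

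This section does not use hyperbolicity. It applies to the following class of
polynomials, which is closed under linear changes of variables.

\begin{definition}
A homogeneous polynomial $\varphi$ of even degree $p\ge2$ on $\R^n$ is
\emph{evenly positive} if, for all $z,u\in\R^n$, the even powers of $s$ in
$\varphi(z+su)$ have nonnegative coefficients.
\end{definition}

Such a polynomial is convex, by the coefficient of $s^2$. Fix one, and let
\[
\Psi(B):=\E\varphi(Bg),\qquad\Gamma:=\E\nabla^2\varphi(g)\succeq0 .
\]
Gaussian integration by parts gives
$\nabla\Psi(I)=\E[\nabla\varphi(g)g^\top]=\Gamma$.

\begin{proposition}\label{prop:smooth}
If $X$ is symmetric and $\|X\|_{\op}\le1/p$, then
\begin{equation}\label{eq:second}
\Psi(I+X)+\Psi(I-X)-2\Psi(I)\le\tfrac72\,p\,\langle\Gamma,X^2\rangle .
\end{equation}
Consequently
$\Psi(I+X)\le\Psi(I)+\langle\Gamma,X\rangle+\frac72p\langle\Gamma,X^2\rangle$ for
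such $X$, and $D^2\Psi(I)[X,X]\le\frac72p\langle\Gamma,X^2\rangle$ for all
symmetric $X$.
\end{proposition}

We first consider what happens when one independent summand of $g$ is rescaled.

\begin{lemma}\label{lem:split}
For $0\preceq Y\preceq I$, let
$\pi_Y(s):=\E\varphi(sY^{1/2}g'+(I-Y)^{1/2}g'')$, where $g',g''$ are independent
standard Gaussian vectors. Then
\[
p\,\Psi(Y^{1/2})\le\langle\Gamma,Y\rangle
\qquad\text{and}\qquad
\pi_Y(1+1/p)-\pi_Y(1)\le\frac{e-1}p\langle\Gamma,Y\rangle .
\]
\end{lemma}

\begin{proof}
Write $\pi_Y(s)=\sum_{k=0}^pb_ks^k$. The odd coefficients vanish by the symmetry
of $g'$, and the even ones are nonnegative by assumption. Integration by parts in
$g'$ gives $\sum_kkb_k=\pi_Y'(1)=\langle\Gamma,Y\rangle$. The first claim follows
because $b_p=\Psi(Y^{1/2})$. The second follows from
$(1+1/p)^k-1\le\frac kp(e-1)$, which holds for $0\le k\le p$ by convexity in $k$.
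\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
By rotation invariance, assume that $X$ is diagonal, with nonzero entries
$x_1,\dots,x_r$ in its first $r$ positions and $|x_1|\ge\dots\ge|x_r|$. Set
$x_{r+1}=0$. For diagonal $B,Z$ and $t>0$, let
\[
D(B,Z,t):=\frac{\Psi(B+tZ)+\Psi(B-tZ)-2\Psi(B)}{t^2}.
\]
We use two monotonicity properties.
\begin{enumerate}
\item[(i)] $D(B,Z,t)$ is nondecreasing in $t$. Indeed, by even positivity it is a
polynomial in $t$ with nonnegative coefficients.
\item[(ii)] On diagonal matrices, $\Psi(B)$ is nondecreasing in each $|B_{jj}|$.
Indeed, it is convex and even in $B_{jj}$.
\end{enumerate}
Let $\Pi_j$ be the projection onto the first $j$ coordinates. For $0\le j\le r$,
put
\[
B_j:=I+\Pi_j/p,\qquad X_j:=(I-\Pi_j)X .
\]
Put $t_0:=1$ and $t_j:=1/(p|x_j|)$ for $j\in[r]$, so that
$t_0\le t_1\le\dots\le t_r$.

For either sign, the matrices $B_{j-1}\pm t_jX_{j-1}$ and $B_j\pm t_jX_j$ can
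differ only in their $j$-th diagonal entry. That entry is $1-1/p$ or $1+1/p$ in
the first matrix, and $1+1/p$ in the second. Applying (i) and then (ii),
\[
D(B_{j-1},X_{j-1},t_{j-1})\le D(B_{j-1},X_{j-1},t_j)
\le D(B_j,X_j,t_j)+2p^2x_j^2\big(\Psi(B_j)-\Psi(B_{j-1})\big).
\]
Sum over $j\in[r]$, use $X_r=0$, and sum by parts to get
\[
D(I,X,1)\le2p^2\sum_{j\in[r]}(x_j^2-x_{j+1}^2)\big(\Psi(B_j)-\Psi(I)\big).
\]
Lemma~\ref{lem:split} with $Y=\Pi_j$ gives
$\Psi(B_j)-\Psi(I)\le\frac{e-1}p\langle\Gamma,\Pi_j\rangle$. Since
$\sum_j(x_j^2-x_{j+1}^2)\Pi_j=X^2$ and $2(e-1)<\frac72$, this proves
\eqref{eq:second}.

For the first consequence, use $\Psi(I-X)\ge\Psi(I)-\langle\Gamma,X\rangle$,
which holds by convexity. For the second, apply \eqref{eq:second} to $tX$ and let
$t\to0$.
\end{proof}

\section{Properties of the hyperbolic forms $\tau$}\label{sec:hyp}

Fix $x\in K$ and an even $p\ge8$. We rely on two published theorems.

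\begin{fact}[Helton--Vinnikov~\cite{HV07}, in the form of~\cite{LPR05}]\label{fact:HV}
For all $z,u\in\R^n$ there are real symmetric $d\times d$ matrices $Z,U$ with
$P(tx+\alpha z+\beta u)=P(x)\det(tI+\alpha Z+\beta U)$ for all real
$t,\alpha,\beta$.
\end{fact}

\begin{fact}[Hein\"avaara's tracial joint spectral measure~\cite{Hei25}]\label{fact:Hei}
For Hermitian matrices $Z,U$ there is a positive Borel measure $\mu$ on $\R^2$,
not necessarily finite, such that for all real $\alpha,\beta$ and all integers
$k\ge1$,
\[
\tr(\alpha Z+\beta U)^k=k(k+1)\int(\alpha a+\beta b)^k\,\dd\mu(a,b).
\]
The integrals converge absolutely.
\end{fact}

By Fact~\ref{fact:HV}, $\lambda(\alpha z+\beta u;x)$ is the spectrum of
$\alpha Z+\beta U$. Hence $\|\cdot\|_r$ satisfies the triangle inequality for
$r\ge1$, as first shown in~\cite{BGLS01}. It is a norm because $K$ is pointed.
The next lemma collects what we need about two vectors.

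\begin{lemma}\label{lem:plane}
The polynomial $\varphi_x$ is evenly positive. For all $z,u\in\R^n$ and
$j\in\{0,1,2,3\}$,
\begin{align}
0\le\tau(u^2,z^{p-2})&\le\|u\|_p^2\,\|z\|_p^{p-2},\label{eq:two}\\
|\tau(u^3,z^{p-3+j})|&\le2\,\tau(u^2,z^{p-2})^{\frac{p-4}{p-2}}\,
\|u\|_p^{\frac{p+2}{p-2}}\,\|z\|_p^{j+1}.\label{eq:three}
\end{align}
\end{lemma}

\begin{proof}
Combining the two facts and comparing coefficients gives
\[
\tau(u^i,z^{k-i})=k(k+1)\int b^ia^{k-i}\,\dd\mu .
\]
This is nonnegative when $k=p$ and $i$ is even, which proves even positivity. For
$\omega:=p(p+1)\mu$ we have $\int a^p\dd\omega=\|z\|_p^p$ and
$\int b^p\dd\omega=\|u\|_p^p$. So \eqref{eq:two} is H\"older's inequality.

Since $\int a^k\dd\mu\le d\|z\|_p^k$ for every even $k\ge2$, we have
$|a|\le\|z\|_p$ almost everywhere. Also $(p+3)(p+4)\le2p(p+1)$ for $p\ge8$.
Therefore
\[
|\tau(u^3,z^{p-3+j})|\le2\|z\|_p^j\int|b|^3|a|^{p-3}\dd\omega
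=2\|z\|_p^j\int(b^2a^{p-2})^{\frac{p-4}{p-2}}(b^p)^{\frac{p+2}{p(p-2)}}(a^p)^{\frac1p}\dd\omega .
\]
The three exponents sum to one, so H\"older's inequality gives \eqref{eq:three}.
\end{proof}

Fact~\ref{fact:HV} does not apply directly to a mixed term $\tau(h,v,z^k)$. The
following lemma supplies a substitute for the rows of a polytope. Its first step
is the usual divided difference formula for the second derivative of a trace
function.

\begin{lemma}\label{lem:rows}
For each $z\in\R^n$ there are a finite, compactly supported measure $\omega$ on
$\R$ and an $\omega$-integrable function $W$ with values in the positive
semidefinite $n\times n$ matrices, such that
\[
\tau(h,v,z^k)=\int s^k\,h^\top W(s)v\;\dd\omega(s)
\qquad\text{for all }h,v\in\R^n\text{ and }k\ge0 .
\]
Consequently,
\begin{align}
\tau(h,v,z^{p-1})^2&\le\tau(h^2,z^p)\,\tau(v^2,z^{p-2}),\label{eq:CS}\\
\tau(h^2,z^{p-2})&\le\tau(h^2,z^p)^{1-2/p}\,\|h\|_2^{4/p}.\label{eq:holder}
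\end{align}
\end{lemma}

\begin{proof}
Given $u$, take $Z,U$ from Fact~\ref{fact:HV}, with
$Z=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Differentiating
$\tr(Z+sU)^{k+2}$ twice at $s=0$ gives
\[
\tau(u^2,z^k)=\frac1{k+1}\sum_{m=0}^k\tr(UZ^mUZ^{k-m})
=\sum_{i,j}U_{ij}^2\int_0^1\big(\theta\lambda_i+(1-\theta)\lambda_j\big)^k\dd\theta .
\]
So $(\tau(u^2,z^k))_{k\ge0}$ is the moment sequence of a positive measure
$\omega_u$ on $[-\|z\|_\infty,\|z\|_\infty]$.

For $i,j\in[n]$, let $\omega_{ij}:=\frac14(\omega_{e_i+e_j}-\omega_{e_i-e_j})$.
This signed measure has moments $\tau(e_i,e_j,z^k)$. Hence
$\sum_{i,j}u_iu_j\omega_{ij}$ and $\omega_u$ have the same moments, and they are
equal by the Weierstrass theorem. Put $\omega:=\sum_{i,j}|\omega_{ij}|$ and
$W:=(\dd\omega_{ij}/\dd\omega)_{i,j}$. Outside a single null set,
$u^\top W(s)u\ge0$ for all rational $u$, so $W(s)\succeq0$.

Now \eqref{eq:CS} is the Cauchy--Schwarz inequality. Inequality
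\eqref{eq:holder} is H\"older's inequality, because $\tau(h^2)=\|h\|_2^2$.
\end{proof}

\section{A barrier based on the potential $\F$}\label{sec:barrier}

In this section we prove Theorem~\ref{thm:barrier}. We first describe Lewis
bases, and then bound the second and third derivatives of $\F$ at a Lewis basis.

\subsection{Properties of Lewis bases}\label{sec:basis}

We have $\F(x,BO)=\F(x,B)$ for orthogonal $O$. By polar decomposition,
$\psi_p(x)=\inf_{S\succ0}\F(x,BS)$ for any fixed invertible $B$. The function
$S\mapsto\F(x,BS)$ has a positive definite Hessian. It tends to infinity as $S$
leaves every compact set of positive definite matrices, because $\|\cdot\|_p$ is
a norm. It therefore has a unique minimizer, which is a smooth function of $x$ by
the implicit function theorem. In particular, Lewis bases exist and $\psi_p$ is
smooth.

The gradient of $S\mapsto\F(x,BS)$ at $S=I$ is $\Gamma(B)-I$. So $B$ is a Lewis
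basis if and only if $\Gamma(B)=I$. A linear change of coordinates changes
$\psi_p$ only by an additive constant. We say that we are in \emph{Lewis
coordinates at $x$} if $I$ is a Lewis basis at $x$. In these coordinates, let
\[
G(h):=\E\,\tau(h^2,g^p)\ge0 .
\]
For a polytope, $G$ is the Hessian of the logarithmic barrier with the rows
weighted by their Lewis weights.

\begin{lemma}\label{lem:lewis}
In Lewis coordinates, the following hold for every vector $h$, every matrix $Y$
and every symmetric matrix $X$.
\begin{enumerate}
\item[(a)] $\E\|g\|_p^p=n$ and $\E\tau(h^2,g^{p-2})=|h|^2/(p-1)$.
\item[(b)] $\E\|Yg\|_p^p\le\|Y\|_{\op}^{p-2}\|Y\|_F^2$ and
$\|h\|_p^2\le e|h|^2/p$.
\item[(c)] $\E\tau((Xg)^2,g^{p-2})\le4\|X\|_F^2$.
\item[(d)] $\E\tau(h^2,g^{p-2})$ and $\|h\|_p^2$ are both at most $4d^{2/p}G(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) restates $\Gamma=I$. Here we use \eqref{eq:deriv} and Euler's identity
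$\tr\Gamma=\E\langle\nabla\varphi(g),g\rangle=p\,\E\varphi(g)$.

For (b), scale $Y$ so that $\|Y\|_{\op}=1$, and apply Lemma~\ref{lem:split} to
$YY^\top$. The second bound is the case $Y=hh^\top$ with $|h|=1$, since
$\E g_1^p=(p-1)!!\ge(p/e)^{p/2}$.

For (c), the left side is $D^2\Psi(I)[X,X]/(p-1)$. Apply
Proposition~\ref{prop:smooth} and $\frac72p\le4(p-1)$.

For (d), let $m:=\E\tau(h^2,g^{p-2})$. By (a) and (b), $\|h\|_p^2\le em$, and so
$\|h\|_2^2\le e\,d^{1-2/p}m$. Taking expectations in \eqref{eq:holder} and using
Jensen's inequality,
\[
m\le G(h)^{1-2/p}\big(e\,d^{1-2/p}m\big)^{2/p}.
\]
Thus $m\le e^{2/(p-2)}d^{2/p}G(h)$. Both claims follow, because $e^{4/3}<4$.
\end{proof}

\subsection{Self-concordance}

Work in Lewis coordinates at $x$. For $h\in\R^n$ and symmetric $X$, let $Q(h,X)$
and $R(h,X)$ be the second and third derivatives of $t\mapsto\F(x+th,I+tX)$ at
$t=0$.

\begin{lemma}\label{lem:hess}
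$Q(h,X)\ge\frac12\|X\|_F^2+\frac1{57}G(h)$.
\end{lemma}

\begin{proof}
Let $V:=\E\tau((Xg)^2,g^{p-2})$. By \eqref{eq:deriv},
\[
Q(h,X)=\|X\|_F^2+(p+1)G(h)-2p\,\E\tau(h,Xg,g^{p-1})+(p-1)V .
\]
By \eqref{eq:CS} and the Cauchy--Schwarz inequality, the remaining expectation is
at most $\sqrt{G(h)V}$. By Lemma~\ref{lem:lewis}(c),
$\frac12\|X\|_F^2\ge V/8$. Hence
\[
Q(h,X)-\tfrac12\|X\|_F^2\ge(p+1)G(h)-2p\sqrt{G(h)V}+\big(p-\tfrac78\big)V
\ge\Big(p+1-\frac{p^2}{p-7/8}\Big)G(h).
\]
The last coefficient equals $\frac{p-7}{8p-7}$, which is at least $\frac1{57}$
for $p\ge8$.
\end{proof}

\begin{lemma}\label{lem:third}
$|R(h,X)|\le Cp^2d^{7/p}\,Q(h,X)^{3/2}$.
\end{lemma}

\begin{proof}
Consider random vectors $U$ that are affine functions of $g$. On this space,
\[
\rho(U):=\max\Big\{\big(\E\tau(U^2,g^{p-2})\big)^{1/2},\ \big(\E\|U\|_p^{p+2}\big)^{1/(p+2)}\Big\}
\]
is a norm, by \eqref{eq:two}. For $j\in\{0,1,2,3\}$, define the symmetric
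trilinear form
\[
T_j(U_1,U_2,U_3):=\E\tau(U_1,U_2,U_3,g^{p-3+j}).
\]
Apply \eqref{eq:three}, and then H\"older's inequality with exponents
$\frac{p-2}{p-4}$, $p-2$ and $p-2$. Since $2(p-4)+(p+2)=3(p-2)$, we obtain
\[
|T_j(U,U,U)|\le2\rho(U)^3\big(\E\|g\|_p^{(j+1)(p-2)}\big)^{\frac1{p-2}}
\le2\,(3d^{1/p})^{j+1}\rho(U)^3 .
\]
The last step uses Lemma~\ref{lem:moments} and $\E\|g\|_p^p=n\le d$. By
Lemma~\ref{lem:polar},
\[
|T_j(U_1,U_2,U_3)|\le Cd^{(j+1)/p}\rho(U_1)\rho(U_2)\rho(U_3).
\]

Write $Q=Q(h,X)$. Lemmas~\ref{lem:lewis}, \ref{lem:hess} and~\ref{lem:moments}
give
\[
\rho(h)\le2d^{1/p}\sqrt{G(h)}\le Cd^{1/p}\sqrt Q
\qquad\text{and}\qquad
\rho(Xg)\le3\|X\|_F\le C\sqrt Q .
\]
Finally, by \eqref{eq:deriv},
\[
R(h,X)=-2\tr X^3+\sum_{j=0}^3(-1)^j\binom3j(p+j-1)(p+j-2)\,T_j\big(h^j,(Xg)^{3-j}\big).
\]
In absolute value, the first term is at most $2\|X\|_F^3\le CQ^{3/2}$, and term
$j$ of the sum is at most $Cp^2d^{(2j+1)/p}Q^{3/2}$.
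\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix $x\in K$ and $h\ne0$, and use Lewis coordinates at $x$. Let $S(t)$ minimize
$\F(x+th,S)$ over $S\succ0$, and let $X:=S'(0)$. Since $S(t)$ is a minimizer and
$S(t)=I+tX+O(t^2)$,
\[
\F(x+th,I+tX)=\psi_p(x+th)+O(t^4).
\]
Hence $D^2\psi_p(x)[h,h]=Q(h,X)$ and $D^3\psi_p(x)[h,h,h]=R(h,X)$. The former is
positive by Lemmas~\ref{lem:hess} and~\ref{lem:lewis}(d). By
Lemma~\ref{lem:third}, $c_p\psi_p$ satisfies the self-concordance inequality if
$C_0$ is large enough.

Next, $\lambda(z;tx)=\lambda(z;x)/t$ gives $\F(tx,tB)=\F(x,B)-n\log t$. So
$\psi_p(tx)=\psi_p(x)-n\log t$.

It remains to show that $\psi_p$ tends to infinity at the boundary. Let $B$ be a
Lewis basis at $x$, so that $\psi_p(x)=-\log|\det B|+n/p$. By
Lemma~\ref{lem:lewis}(b), $\|Bu\|_{x,\infty}\le|u|$. Therefore the ellipsoid
$\{x+Bu:|u|\le1\}$ lies in $\overline K\cap(2x-\overline K)$. Let
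$x\to x_0\in\partial K$, and choose a nonzero linear functional $\ell$ with
$\ell\ge0$ on $K$ and $\ell(x_0)=0$. The sets $\overline K\cap(2x-\overline K)$
are uniformly bounded because $K$ is pointed, and they lie in the slabs
$\{0\le\ell\le2\ell(x)\}$. Their volumes tend to zero, and so does $\det B$.
\end{proof}

\section{Evaluating the barrier}\label{sec:alg}

\subsection{Computing a Lewis basis}

Fix $x\in K$. Let $H:=\nabla^2f(x)$, so that $u^\top Hu=\|u\|_2^2$. Let
$L:=\log(pd)$ and $\gap(B):=\F(x,B)-\psi_p(x)$. Algorithm~\ref{alg} runs
\eqref{eq:iter} and allows errors in $\Gamma$, so that one analysis covers both
parts of Theorem~\ref{thm:eval}. The constant $C_1$ is absolute and sufficiently
large.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Lewis basis of a hyperbolic polynomial}\label{alg}
\KwIn{$x\in K$, even $p\ge8$, $\beta\in(0,\frac14]$}
Set $\eta=\frac1{8p}$, $\theta=\frac1{C_1p^2L}$, $\sigma=\frac{\theta\beta^2}{2n}$
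and $T=\lceil\theta^{-1}\log(4nL/\beta^2)\rceil$.\;
Compute $B_0$ with $B_0^\top HB_0=I/(np)$.\;
\For{$t=0,\dots,T-1$}{
Compute $\widetilde\Gamma\succeq0$ with $\|\widetilde\Gamma-\Gamma(B_t)\|_{\op}\le\sigma$.\;
$B_{t+1}\leftarrow B_t(I+X)$, where $X=-\eta(\widetilde\Gamma-I)(\widetilde\Gamma+I)^{-1}$.\;
}
\Return{$B_T$}
\end{algorithm}

Euler's identity, and Lemma~\ref{lem:split} applied to $z\mapsto\varphi(Bz)$,
give
\begin{equation}\label{eq:gamma}
\tr\Gamma(B)=\E\|Bg\|_p^p
\qquad\text{and}\qquad
u^\top\Gamma(B)u\ge\|Bu\|_p^p\quad\text{for }|u|=1 .
\end{equation}

\begin{lemma}\label{lem:conv}
In Algorithm~\ref{alg}, $\tr\Gamma(B_t)\le8npL$ for all $t$, and
$\gap(B_T)\le\beta^2$.
\end{lemma}

\begin{proof}
Let $N_t:=(B_tB_t^\top)^{-1}$ and $\Lambda:=32np^2L$. We show by induction that
\begin{equation}\label{eq:inv}
\gap(B_t)\le2nL\qquad\text{and}\qquad N_t\preceq\Lambda H .
\end{equation}

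\emph{Initialization.} We have $N_0=npH$ and
$\E\|B_0g\|_p^p\le(np)^{-p/2}\E|g|^p\le1$. A Lewis basis $B_*$ satisfies
$B_*^\top HB_*\preceq dI$, by Lemma~\ref{lem:lewis}(b). Hence
$\gap(B_0)\le\frac n2\log(npd)+1\le2nL$.

Now assume \eqref{eq:inv} at time $t$, and write $B=B_t$ and $\Gamma=\Gamma(B)$.

\emph{Bounds on $\Gamma$.} Let $y:=\tr\Gamma/n$. Comparing $B$ with $y^{-1/p}B$
gives
\[
\gap(B)\ge\tfrac np(y-1-\log y)\ge\tfrac np(y/2-1),
\]
so $\tr\Gamma\le8npL$. By \eqref{eq:two} and \eqref{eq:gamma}, it follows that
\begin{equation}\label{eq:upper}
B^{-\top}\Gamma B^{-1}=\E\nabla^2\varphi(Bg)\preceq p\,\E\|Bg\|_p^{p-2}\,H\preceq\tfrac14\Lambda H .
\end{equation}
For $|u|=1$, \eqref{eq:inv} gives $\|Bu\|_p^2\ge\|Bu\|_2^2/d\ge1/(d\Lambda)$. So
by \eqref{eq:gamma}, every eigenvalue $\gamma$ of $\Gamma$ satisfies
$\log(1/\gamma)\le\frac p2\log(d\Lambda)\le CpL$.

\emph{The gap.} Let $\Delta(\Gamma):=\tr[(\Gamma-I)^2(\Gamma+I)^{-1}]$. For
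$S\succ0$, convexity of $\varphi$ gives
$\F(x,BS)-\F(x,B)\ge-\log\det S+\langle\Gamma,S-I\rangle$. The right side is
smallest at $S=\Gamma^{-1}$. With Lemma~\ref{lem:scalar}(a), this yields
\begin{equation}\label{eq:gap}
\gap(B)\le\tr(\Gamma-I-\log\Gamma)\le CpL\,\Delta(\Gamma).
\end{equation}

\emph{Descent.} We have $\|X\|_{\op}\le\eta$, so
$-\log\det(I+X)\le-\tr X+\tr X^2$. By Proposition~\ref{prop:smooth} applied to
$z\mapsto\varphi(Bz)$,
\begin{align*}
\gap(B_{t+1})-\gap(B)&\le\langle\Gamma-I,X\rangle+4p\langle\Gamma+I,X^2\rangle\\
&\le-\tfrac\eta2\Delta(\widetilde\Gamma)+\tfrac32\eta n\sigma
\le-\frac{\Delta(\Gamma)}{16p}+n\sigma .
\end{align*}
The last step uses Weyl's inequality and the fact that
$(\gamma-1)^2/(\gamma+1)$ is $3$-Lipschitz on $[0,\infty)$. Together with
\eqref{eq:gap} and the choice of $\theta$ and $\sigma$, this gives
\begin{equation}\label{eq:contract}
\gap(B_{t+1})\le(1-\theta)\gap(B_t)+\theta\beta^2/2 .
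\end{equation}
In particular, the first part of \eqref{eq:inv} holds at time $t+1$.

\emph{The second invariant.} Lemma~\ref{lem:scalar}(b) and $\sigma\le\frac18$ give
$(I+X)^{-2}\preceq(1-\eta)I+4\eta\Gamma$. By \eqref{eq:upper},
\[
N_{t+1}=B^{-\top}(I+X)^{-2}B^{-1}\preceq(1-\eta)N_t+\eta\Lambda H\preceq\Lambda H .
\]
This completes the induction. Iterating \eqref{eq:contract} gives
$\gap(B_T)\le\beta^2$.
\end{proof}

\subsection{From approximate Lewis bases to derivatives of the barrier}

For invertible $B$, let $\ell_B(h):=-\E\tau(h,(Bg)^p)$ be the derivative of
$\F(x,B)$ in $x$ along $h$. For symmetric $X$, let $Q_B(h,X)$ be the second
derivative of $t\mapsto\F(x+th,B(I+tX))$ at $t=0$. With $z=Bg$ and $v=BXg$,
\begin{equation}\label{eq:QB}
Q_B(h,X)=\|X\|_F^2+\E\big[(p+1)\tau(h^2,z^p)-2p\,\tau(h,v,z^{p-1})+(p-1)\tau(v^2,z^{p-2})\big].
\end{equation}

\begin{lemma}\label{lem:post}
There is an absolute constant $C_2$ such that the following holds for
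$\beta:=\zeta/(C_2^p\,d^3)$. If $\gap(B)\le\beta^2$, then $\F(x,B)$, $\ell_B$ and
the quadratic form $h\mapsto\min_XQ_B(h,X)$ are a $\zeta$-accurate evaluation of
$\psi_p$ at $x$. This remains true if $\F(x,B)$ and each coefficient of the forms
$u\mapsto\ell_B(Bu)$ and $(u,X)\mapsto Q_B(Bu,X)$ are perturbed by at most
$\beta/n^2$.
\end{lemma}

\begin{proof}
The claim about the value is immediate. By polar decomposition, we can choose
Lewis coordinates in which $B\succ0$. Convexity and $\Gamma(I)=I$ then give
$\tr(B-I-\log B)\le\gap(B)$. So $\|B-I\|_{\op}\le2\beta$, by
Lemma~\ref{lem:scalar}(c).

For $B=I$ the formulas are exact. Indeed, $\F(x+th,I+tX)\ge\psi_p(x+th)$, with
equality at $t=0$. Hence $D\psi_p(x)[h]=\ell_I(h)$ and
$D^2\psi_p(x)[h,h]\le Q_I(h,X)$ for all $X$. Equality holds for $X=S'(0)$, as in
the proof of Theorem~\ref{thm:barrier}. Moreover, Lemmas~\ref{lem:lewis}
and~\ref{lem:hess} give
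\begin{equation}\label{eq:coercive}
Q_I(h,X)\ge\frac{|h|^2+\|X\|_F^2}{Cpd}.
\end{equation}

For $k\ge p$ we have $|\tau(u^k)|\le\|u\|_p^k$. By Lemma~\ref{lem:polar},
\begin{equation}\label{eq:multi}
|\tau(u_1,\dots,u_k)|\le e^k\prod_{i}\|u_i\|_p\qquad(k\ge p).
\end{equation}
Each $\tau$ in $\ell_B$ and in \eqref{eq:QB} has exactly $p$ random arguments. We
replace $B$ by $I$ in one argument at a time. By Lemma~\ref{lem:lewis}(b),
$\|h\|_p\le|h|$ and $\E\|Yg\|_p^p\le n\|Y\|_{\op}^p$ for every $Y$. So
\eqref{eq:multi} and H\"older's inequality give
\[
|\ell_B(h)-\ell_I(h)|\le C^pn\beta|h|,\qquad
|Q_B(h,X)-Q_I(h,X)|\le C^pn\beta\,(|h|^2+\|X\|_F^2).
\]
The permitted perturbations obey bounds of the same form. By
\eqref{eq:coercive}, for large $C_2$ the gradient error is at most $\zeta$ in the
required norm, and the computed quadratic form lies between $(1-\zeta)Q_I$ and
$(1+\zeta)Q_I$. Minimizing over $X$ preserves these two inequalities.
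\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
We run Algorithm~\ref{alg} with $\beta$ as in Lemma~\ref{lem:post}, and apply
that lemma to the output. The number of iterations is
$T=O(p^2L\,(p+\log(d/\zeta)))$. Matrix products, inverses, Cholesky factors and
the Schur complement that minimizes over $X$ all take $\poly(n)$ work and
$\polylog n$ depth~\cite{Csa76}. It remains to compute $H$ and the expectations.

For any $w$, we recover $t\mapsto P(tx-w)$ by interpolation from $d+1$
evaluations of $P$. Newton's identities then give $\tau(w^k)$ for all $k\le p+2$.
By the identity in the proof of Lemma~\ref{lem:polar}, any value
$\tau(u_1,\dots,u_k)$ is a linear combination of $2^k$ such values. It therefore
costs $\poly(d,2^p)$ work and $\poly(p,\log d)$ depth. The case $k=2$ gives $H$.

We need $\E\varphi(Bg)$, the entries of $\Gamma(B)$, and the coefficients in
Lemma~\ref{lem:post}. Each of these is a combination, with coefficients $O(p)$,
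of $O(1)$ expectations
\begin{equation}\label{eq:exp}
\E\tau(u_1,\dots,u_k),\qquad p\le k\le p+2,
\end{equation}
in which every argument has the form $Be_i$, $Bg$ or $g_jBe_i$, and at most two
have the last form.

(a) Expanding $Bg=\sum_jg_jBe_j$ writes \eqref{eq:exp} as a sum of at most $n^p$
terms. Each term is a value of $\tau$ on columns of $B$, multiplied by an
explicit moment $\E[g_{j_1}\cdots g_{j_p}]$. We compute all terms in parallel and
take $\widetilde\Gamma=\Gamma(B_t)$.

(b) We replace each expectation by an average over fresh samples. The resulting
$\widetilde\Gamma$ is an average of Hessians of a convex function, so it is
positive semidefinite. By \eqref{eq:gamma}, \eqref{eq:multi} and
Lemma~\ref{lem:moments}, the random variable in \eqref{eq:exp} has second moment
at most $C^p(1+\tr\Gamma(B))^3$. As long as all earlier estimates were accurate,
Lemma~\ref{lem:conv} bounds this by $\poly(d,2^p)$. We need additive accuracy
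$\sigma/n^2$ in each of $T\poly(n)$ estimates. By Chebyshev's inequality and a
union bound, $\poly(d,2^p,1/\zeta,1/\xi)$ samples suffice. The samples in one
iteration are processed in parallel.
\end{proof}

\subsection{Application to hyperbolic programming}

\begin{proof}[Proof of Corollary~\ref{cor:ipm}]
The polynomial $(t,y)\mapsto P(t\bar x+Ay)$ on $\R^{n+1}$ has degree $d\ge n+1$
and is hyperbolic in direction $(1,0)$. The slice $t=1$ of its closed cone is
$\Y$.

This cone is pointed. Suppose that $\pm(t,y)$ both lie in the closed cone, with
$t\le0$. Then so does $(0,y)=(t,y)-t(1,0)$. Since $\Y$ is bounded, $y=0$. All
eigenvalues of $(t,0)$ equal $t$, so $t=0$ as well. Thus
$\phi(y):=c_p\psi_p(1,y)$ is a $\nu$-self-concordant barrier for $\Y$, with
$\nu=c_p(n+1)$.

Started at $y=0$, the standard two-phase short-step method reaches the stated
accuracy in $O(\sqrt\nu\log\frac\nu{\eps s})$ Newton
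steps~\cite[Section~2.4]{Ren01}. We check that evaluations of $\phi$ of small
constant accuracy $\zeta_0$ are enough. Multiplying the path parameter by
$1\pm\frac1{20\sqrt\nu}$ raises a Newton decrement of at most $\frac1{10}$ to at
most $\frac16$. An exact Newton step lowers it to at most $\frac1{25}$. The
computed step differs from the exact step by $O(\zeta_0)$ in the local norm, so
the new decrement is at most $\frac1{25}+O(\zeta_0)\le\frac1{10}$. The first
phase uses the negative of the computed gradient at $y=0$ as its objective, and
ends when the estimated decrement of $\phi$ is at most $\frac18$.

Each step therefore needs one evaluation of $\psi_p$ to accuracy $\zeta_0/c_p$.
Part (a) follows from Theorem~\ref{thm:eval}(a) with
$p=2\lceil7\log d/(\delta\log(n+1))\rceil$. Part (b) follows from
Theorem~\ref{thm:eval}(b) with $p=2\lceil\log d\rceil+8$, using failure
probability $1/(200i^2)$ in the $i$-th evaluation.
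\end{proof}

\section{Conclusion}

The matrix potential for Lewis weights has a natural form for every hyperbolic
polynomial. Its local relative smoothness makes it quick to minimize, and also
makes its minimum value a self-concordant barrier after scaling. For pointed
hyperbolicity cones of degree $d\ge n$, this gives parameter
$O(n^{1+\delta}\log^4d)$ with deterministic polynomial work in real arithmetic,
for every fixed $\delta>0$.

We do not know whether parameter $n\polylog d$ can be reached with deterministic
polynomial work. In our construction, the only obstacle is the deterministic
estimation of Gaussian moments of degree $\Theta(\log d)$. It is also open
whether a Newton step can be carried out with only polylogarithmically many
Hessian evaluations of $-\log P$.

\appendix
\section{Technical lemmas}\label{app}

\begin{lemma}\label{lem:polar}
Let $T$ be a symmetric $k$-linear form on a real normed space, with
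$|T(u^k)|\le\|u\|^k$ for all $u$. Then
$|T(u_1,\dots,u_k)|\le e^k\prod_i\|u_i\|$.
\end{lemma}

\begin{proof}
We may assume that $\|u_i\|=1$ for all $i$. The polarization identity
\[
T(u_1,\dots,u_k)=\frac1{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,
T\Big(\big(\textstyle\sum_is_iu_i\big)^k\Big)
\]
bounds the left side by $k^k/k!\le e^k$.
\end{proof}

\begin{lemma}\label{lem:moments}
For every seminorm $\|\cdot\|$ on $\R^n$, every $p\ge8$ and every $1\le r\le4p$,
we have $(\E\|g\|^r)^{1/r}\le3(\E\|g\|^p)^{1/p}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\frac13\|g\|\le\E_{g'}\|\frac13g+\frac{\sqrt8}3g'\|$ for
an independent copy $g'$ of $g$. By Nelson's hypercontractive
inequality~\cite{Nel73}, the $L^r$ norm of the right side is at most the $L^p$
norm of $\|g\|$, since $r-1\le9(p-1)$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\gamma\ge0$ and $r:=\frac{\gamma-1}{\gamma+1}$.
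\begin{enumerate}
\item[(a)] If $\gamma>0$, then
$\gamma-1-\log\gamma\le6\max\{1,\log(1/\gamma)\}\frac{(\gamma-1)^2}{\gamma+1}$.
\item[(b)] If $0\le\eta\le\frac1{64}$, then
$(1-\eta r)^{-2}\le1-\frac32\eta+4\eta\gamma$.
\item[(c)] If $\gamma>0$, $0\le\beta\le\frac14$ and
$\gamma-1-\log\gamma\le\beta^2$, then $|\gamma-1|\le2\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\gamma\ge\frac12$, use $\gamma-1-\log\gamma\le(\gamma-1)^2/\gamma$ and
$\gamma+1\le3\gamma$. For $\gamma<\frac12$, the left side is at most
$\log(1/\gamma)$, and $(\gamma-1)^2/(\gamma+1)\ge\frac16$.

(b) Since $|r|\le1$, we have $(1-\eta r)^{-2}\le1+2\eta r+4\eta^2$. Now use
$r\le2\gamma-1$ and $4\eta^2\le\eta/2$.

(c) The function $\gamma-1-\log\gamma$ is at least $(\gamma-1)^2/4$ on $(0,2]$,
and exceeds $\frac14$ on $[2,\infty)$.
\end{proof}

\end{document}
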